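# Skew Honeycomb Inequalities for the Mixed General Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corberán, Mejía and Sanchis described two families of Honeycomb facets for the Mixed General Routing Problem: a symmetric one, and an asymmetric one in which only one cluster of required components is divided. We present a family, the skew Honeycomb inequalities, in which any number of clusters may be divided. For configurations that need no sequential lifting, we prove a facet theorem containing both earlier ones. Suppose, in addition, that the shrunk graph is 2-connected, the required links are balanced and every cluster is flexible or rigid. The last two conditions hold, for instance, when all required links are edges. Then we determine all the facets containing the doubled spanning trees of the shrunk graph: the nontrivial ones are exactly the skew Honeycomb inequalities satisfying a rank condition. The new facets can need arbitrarily large coefficients, and every facet of the asymmetric traveling salesman polytope gives rise to one. The facet theorems also hold for the windy problem.

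**Key Words:** Polyhedral Combinatorics, Facets, Mixed General Routing Problem, Windy General Routing Problem.

## 1 Introduction

Many routing problems ask one vehicle to serve both locations and streets of a network with one-way and two-way streets. Their common model is the *Mixed General Routing Problem* (MGRP): find a cheapest closed walk in a mixed graph that visits some required vertices and traverses some required links (edges or arcs). Its special cases include the General Routing Problem (GRP) of Orloff (1974) and the undirected, directed and mixed Rural Postman Problems.

Honeycomb inequalities are due to Corberán & Sanchis (1998), for the undirected GRP. Related constructions for that problem are given by Letchford (1999) and Reinelt & Theis (2005), and separation procedures by Corberán, Letchford & Sanchis (2001). The MGRP polyhedron was first studied by Corberán, Romero & Sanchis (2003), who found the asymmetric K-C$_{02}$ and Path-Bridge$_{02}$ inequalities.

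The closest work to ours is Corberán, Mejía & Sanchis (2005), cited below as CMS. Their Theorem 2 gives sufficient conditions for the standard Honeycomb inequalities to induce facets of the MGRP polyhedron. Their Theorem 4 does the same for the asymmetric Honeycomb$_{02}$ inequalities, when the number $L$ of divided clusters is one. Corberán, Plana & Sanchis (2008) carried Honeycomb inequalities over to the Windy GRP. To our knowledge, the asymmetric version has been studied only for $L=1$, and the list of facets that share a Honeycomb skeleton has not been determined.

In this paper we attach an inequality to every antisymmetric weighting of the skeleton in which the relevant cycles have weight at most one. Like the proofs in CMS, ours concern configurations that need no sequential lifting.

- Theorem 2 gives facet conditions for every $L$. The two facet theorems of CMS correspond to two particular kinds of weighting.
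- Theorem 3 treats balanced configurations whose clusters are flexible or rigid. It gives a necessary and sufficient facet condition. When the shrunk graph is 2-connected, it also shows that the skeleton supports no other nontrivial facet.
- Theorem 4 shows that the family has facets with unbounded coefficients, and that it is at least as rich as the set of facets of the asymmetric traveling salesman (ATSP) polytope.

Sections 2 and 3 contain the notation and the known results. Section 4 presents the new inequalities, Section 5 proves the classification, and Section 6 deals with special cases and separation.

## 2 Problem definition and notation

Let $G=(V,E,A)$ be a strongly connected mixed graph. We use the usual normalization, adopted in CMS, that all vertices and all edges are required. Arcs may be required or not.

A *dart* is a link together with a direction in which it can be traversed. An arc has one dart, and an edge has two opposite darts $b,\bar b$. A *route* is the vector $z$ counting the darts of a closed walk that visits every vertex and traverses every required link. Its *semitour* $x=x(z)$ counts the traversals of each link, minus one if the link is required.

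Let MGRP$(G)$ be the convex hull of the semitours, and $\vec P(G)$ that of the routes. The set $\vec P(G)$ is a polyhedron, being the convex hull of the finitely many minimal routes plus the cone of nonnegative circulations. MGRP$(G)$ is an affine image of it. If all arcs are non-required and come in opposite pairs, $\vec P(G)$ is the Windy GRP polyhedron with all vertices required.

We regard affine functions of $x$ as affine functions of $z$. In Theorems 2 and 3 and their corollaries, the word *facet* may be read for either polyhedron.

Routes are circulations. Hence, given $p:V\to\mathbb R$, we may subtract $p(\text{head of }a)-p(\text{tail of }a)$ from the coefficient of every dart $a$ without changing the value of a function on routes. We call this *subtracting a potential*. Recall that weights on a strongly connected digraph are potential differences if they sum to zero on every directed cycle.

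A mixed graph is *balanced* if, for every node set, the number of leaving arcs minus the number of entering arcs is at most the number of edges in the cut. An *Eulerian orientation* directs the edges so that in-degree equals out-degree at every node. A mixed graph with even degrees has one if and only if it is balanced (Ford & Fulkerson, 1962).

## 3 Honeycomb configurations

Let $\mathcal B$ be a partition of $V$ into *parts*. Let $R$ be the mixed multigraph on $\mathcal B$ formed by the required links that join different parts. Its connected components, ignoring directions, are the *clusters*. We denote their number by $K\ge2$. A cluster is *divided* if it has more than one part, and $L$ is the number of divided clusters.

Let $T$ be a spanning tree on $\mathcal B$. We assume:

**C1)** Every part induces a strongly connected subgraph of $G$ and has even degree in $R$.

**C2)** Every edge of $T$ joins parts of different clusters. It is represented by two chosen arcs $a,\bar a$ of $G$ between these parts, one in each direction. They form a *skeleton pair*.

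The *shrunk graph* $H$ is the multigraph obtained from $T$ by identifying the parts of each cluster. It has the same edges as $T$. We call it 2-connected if it has no cut node.

Fix a reference direction on each edge of $T$. Paths and cycles are simple, have a direction, and are identified with their signed vectors in $\{0,\pm1\}^T$. For $w\in\mathbb R^T$ we write $w(P)$ for the scalar product, so reversing $P$ changes its sign.

A link or dart is *inner* if its ends lie in one part. It is *cut* if they lie in different parts of one cluster, and *crossing* otherwise. Crossing links are non-required arcs. For a cut or crossing dart $a$, let $P_a$ be the path in $T$ from the part of its tail to the part of its head, and let $d_a$ be its length. For an edge $e$, $P_e$ and $d_e$ refer to either dart. Cut links have $d_e\geq 2$. Our last assumption is:

**C3)** In $H$, $P_a$ is a path if $a$ is crossing and a cycle if $a$ is cut. This cycle is the *cell* of $a$.

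In the language of CMS, C3 says that there are no links of type III, which are the links that need sequential lifting. Their proofs make the same assumption. It holds whenever all parts of divided clusters are leaves of $T$. A pair $(\mathcal B,T)$ satisfying C1–C3 is a *configuration*, and we fix one from now on.

When $R$ is balanced, write $B\Rightarrow B'$ if $R$ remains balanced after two arcs from part $B$ to part $B'$ are added. The results of CMS, for $H$ 2-connected and $R$ balanced, are as follows.

- The *standard Honeycomb inequality* $cx\ge2(K-1)$ induces a facet of MGRP$(G)$. Its coefficients are $0$ on inner links, $d_e$ on crossing links and $d_e-2$ on cut links.
- Let $L=1$, and let the parts of the divided cluster be leaves, labelled $\mathcal O$ or $\mathcal I$, with both labels present. Give cost $0$ to the skeleton arcs leaving $\mathcal O$-parts, $2$ to their opposites and $1$ to the rest. Give each crossing arc the cost of its path. Give a cut link $d_e-2$ if its labels agree and $d_e-1$ otherwise. This *Honeycomb$_{02}$ inequality* induces a facet if $B\Rightarrow B'$ for every cut dart from an $\mathcal O$-part $B$ to an $\mathcal I$-part $B'$.

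CMS also impose lower bounds on $K$ and on distances in $T$, which we will not need.

## 4 Skew Honeycomb inequalities

We begin with an example. Take vertices $m,n,u_1,u_2,v_1,v_2$. Put opposite non-required arcs on the pairs $mn$, $u_im$ and $v_in$, and two required edges between $u_i$ and $v_i$, for $i=1,2$. Here $K=4$ and $L=2$, and the standard Honeycomb inequality says that the sum of all variables is at least $6$. Now change the coefficient of $(m,n)$ to $0$, and those of $(n,m)$ and of the four edges to $2$. We will see that this gives another facet.

Call a divided cluster *rigid* if its parts are leaves of $T$ and its links in $R$ are all arcs, with in-degree equal to out-degree at each part. Let $H^\circ$ be $H$ with the rigid clusters deleted. The cells of non-rigid clusters lie in $H^\circ$, because a leaf cannot be an interior node of a path in $T$.

A vector $w\in\mathbb R^T$ is *admissible* if
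$$w(C)\le 1\quad\text{for every cycle $C$ of $H^\circ$, in either direction.}$$
The *skew Honeycomb inequality* of $w$ is
$$s_w:=\sum_{e\in E\cup A}c^w_e\,x_e-2(K-1)\ \ge\ 0, \tag{1}$$
where
$$c^w_e=\begin{cases}
0 & e\text{ inner},\\
d_e-w(P_e) & e\text{ crossing},\\
d_e-2-w(P_e) & e\text{ cut, in a rigid cluster},\\
d_e-2+|w(P_e)| & e\text{ cut, in any other cluster}.
\end{cases} \tag{2}$$
The coefficients of a skeleton pair always sum to $2$.

We call $w$ and $w'$ *equivalent* if they agree on all cycles of $H^\circ$. In that case $s_w=s_{w'}$ on routes. Indeed, $w'-w$ is then the difference of a potential on the parts that is constant on each non-rigid cluster, and $c^w-c^{w'}$ is the difference of the same potential. This difference sums to zero over a route, and also over the links of $R$.

**Theorem 1** *If $w$ is admissible, inequality (1) is valid.*

**Proof:** We use an exchange of links for paths, adapted from the proof of Theorem 3 in CMS, followed by a count of cycles. Write $c=c^w$.

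Take a semitour $x$. Replace every copy of a crossing arc $a$ by the skeleton arcs of $P_a$, and let $S$ be the resulting multiset of skeleton arcs. Let $M$ contain $x_e$ copies of each cut link $e$. Then $cx=c(S)+c(M)$, and:

(i) on the clusters, $S$ is a connected spanning digraph with in-degree equal to out-degree at every node;

(ii) every part has even degree in $S+M$;

(iii) every part of a rigid cluster has equal in-degree and out-degree in $S+M$.

We prove by induction on $|M|$ that (i)–(iii) imply $c(S)+c(M)\ge2(K-1)$.

Suppose $e\in M$ and an arc $a\in S$ lies on an edge of $P_e$. Let $P$ be $P_e$, directed so that it contains $\bar a$. An *exchange* deletes $e$ and $a$ and adds the arcs of $P-\bar a$. Since $P$ is closed in $H$, the added arcs lead from the tail cluster of $a$ to its head cluster, so (i) is kept. Modulo 2 we have added the cycle of $T+e$, so (ii) is kept. The cost changes by
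$$d_e-w(P)-2-c_e. \tag{3}$$

*Case 1: $M$ contains an arc $e$ of a rigid cluster whose tail part is entered by some $a\in S$.* That part is a leaf, so we can exchange $e$ and $a$, with $P=P_e$. This keeps (iii), and (3) is zero.

*Case 2: $M$ contains arcs of rigid clusters, but Case 1 does not apply.* By (iii), the tail part of each such arc is entered by another one. Hence these arcs contain a directed cycle on the parts. Its vectors $P_e$ sum to zero, because $T$ is a tree, so its cost is $\sum(d_e-2)\ge0$. Delete it. This keeps (i)–(iii).

*Case 3: $M$ has no arcs of rigid clusters, and some edge $\tau$ of $T$ carries an odd number of arcs of $S$.* By (ii), some $e\in M$ joins the two components of $T-\tau$, so $\tau$ lies on $P_e$. Exchange $e$ with an arc of $S$ on $\tau$. No rigid cluster is touched, and (3) equals $-w(P)-|w(P)|\le0$.

In these three cases the induction hypothesis applies.

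*Case 4: none of the above.* Now $c(M)\ge0$. Each edge $\tau$ carries an even number $2y_\tau$ of arcs of $S$, with net flow $2f_\tau$. By (i) and (iii), $f$ is an integer circulation on $H^\circ$, and $|f_\tau|\le y_\tau$.

Write $f$ as a sum, without cancellation, of $k$ cycles of $H^\circ$. Admissibility gives $w(f)\le k$. The multigraph on the $K$ clusters with $y_\tau$ copies of each $\tau$ is connected, and the $k$ cycles can be placed in it edge-disjointly. It stays connected when one edge of each cycle is removed, so $\sum_\tau y_\tau-k\ge K-1$. Therefore
$$c(S)=2\sum_\tau y_\tau-2w(f)\ge2(K-1).\qquad ♦$$

For the rest of this section, $R$ is balanced. Before stating the facet theorem, we construct the routes used in its proof.

**Lemma 1** *Let $D$ be any Eulerian orientation of $R$. Then $B\Rightarrow B'$ if and only if $D$ contains a directed path of edges from $B$ to $B'$.*

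**Proof:** Reversing such a path gives an Eulerian orientation of $R$ plus the two arcs. Conversely, let $D'$ be an Eulerian orientation of the enlarged graph. The edges on which $D$ and $D'$ differ, directed as in $D$, form a flow of value one from $B$ to $B'$. So they contain a path. ♦

We say that $B$ and $B'$ are in the same *class* if $B\Rightarrow B'$ and $B'\Rightarrow B$. The classes are the strong components of the digraph formed by the edges of $D$.

Consider a multiset of non-inner darts that is a connected spanning circulation on the parts and covers the links of $R$. By C1 it extends to a route: inside each part, add paths to balance the vertices, and a closed walk through all vertices and links.

A *base route* is any extension by inner darts of an Eulerian orientation $D$ of $R$ together with the skeleton pairs of a spanning tree of $H$. Every $s_w$ vanishes on the base routes. Adding one more skeleton pair before extending gives a route with $s_w=2$.

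We also need three kinds of *test routes*, modelled on the semitours in CMS. Let $D^Q$ denote $D$ with the edges of $Q$ reversed.

- For a non-inner dart $a$, the route $z_a$ starts from $D$, $a$ and the reverse of $P_a$.
- Let $a$ be a cut dart from $B$ to $B'$, and $Q$ a directed path of edges of $D$ from $B$ to $B'$. The route $z'_a$ starts from $D^Q$, $a$ and $P_a$.
- Let $C$ be a cycle of $H$. Suppose that, in each cluster on $C$, $D$ has a directed path of edges (possibly empty) from the part where $C$ leaves to the part where $C$ enters. Let $Q$ be the union of these paths. The route $z_C$ starts from $D^Q$ and two copies of $C$.

Each starting multiset is a circulation on the parts. Suppose its crossing arcs connect $k$ clusters. We add $K-k$ skeleton pairs to reach the other clusters, and then extend to a route. By C3, $k=d_a+1$ for a crossing dart and $k=d_a$ for a cut dart. For $z_C$ we have $k=|C|$.

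**Lemma 2** *Let $H$ be 2-connected, and let $\varphi(z)=\sum_a g_az_a-g_0$ vanish on all base routes. After subtracting a potential, the following hold.*

1. *$g$ is zero on inner darts.*
2. *There are $\lambda\in\mathbb R$ and $u\in\mathbb R^T$ with $g_a=\lambda-u(P_a)$ for every skeleton arc $a$.*
3. *$g_0=g(D)+2\lambda(K-1)$ for every Eulerian orientation $D$ of $R$.*

*Put $\Delta_b=g_b-g_{\bar b}$ for each dart $b$ of a cut edge. Whenever 1–3 hold, we have*
$$\begin{aligned}
\varphi(z_a)&=g_a-\lambda d_a+u(P_a) &&(a\text{ crossing}),\\
\varphi(z_a)&=g_a-\lambda(d_a-2)+u(P_a) &&(a\text{ cut}),\\
\varphi(z'_a)&=g_a-\lambda(d_a-2)-u(P_a)-\Delta(Q),\\
\varphi(z_C)&=2\lambda-2u(C)-\Delta(Q).
\end{aligned} \tag{4}$$
*Moreover, there is $p:\mathcal B\to\mathbb R$ with $\Delta_b=p(B')-p(B)$ for every dart $b$ of a cut edge from $B$ to $B'$ within a class.*

**Proof:** Adding a directed cycle of inner darts to a base route gives a base route. So $g$ sums to zero on such cycles, and it is a potential difference inside each part. Subtracting this potential gives 1.

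Any two edges of $H$ lie on a common cycle, so there are two spanning trees that differ exactly in these edges. Comparing the corresponding base routes shows that $g_a+g_{\bar a}$ has one value $2\lambda$ on all skeleton pairs. This gives 2 and 3.

A test route with starting multiset $U$ therefore has value $g(U)-g(D)-2\lambda(k-1)$. Since $g(D^Q)=g(D)-\Delta(Q)$, we obtain (4).

Finally, reversing a directed cycle of edges of $D$ gives another Eulerian orientation. By 3, $\Delta$ sums to zero on such cycles, so it is a potential difference on each class. ♦

The function $s_w$ satisfies 1–3 with $g=c^w$, $\lambda=1$, $u=w$ and $\Delta=0$, whether or not $H$ is 2-connected. Thus (4) gives
$$s_w(z_C)=2-2w(C). \tag{5}$$
It also shows that $z_a$ is tight for (1) if $a$ is crossing, lies in a rigid cluster, or has $w(P_a)\le0$. In a non-rigid cluster, $z'_a$ is tight if $w(P_a)\ge0$.

Call a cycle of $H$ *reversible* if it enters and leaves each of its clusters through parts of the same class. Reversible cycles lie in $H^\circ$, and $z_C$ exists for each of them. Let $\Lambda(w)\subseteq\mathbb R^T$ be the linear span of

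- the reversible cycles $C$ with $w(C)=1$, and
- the reversible cells $P_a$ with $w(P_a)=0$.

**Theorem 2** *Let $w$ be admissible. The skew Honeycomb inequality (1) is facet-inducing if*

1. *$H$ is 2-connected,*
2. *$R$ is balanced,*
3. *$B\Rightarrow B'$ for every cut dart $a$ from $B$ to $B'$ in a non-rigid cluster with $w(P_a)>0$, and*
4. *$P_e\in\Lambda(w)$ for every cut edge $e$ with $0<|w(P_e)|<1$.*

**Proof:** The inequality defines a nonempty proper face. Let $\varphi$ be an affine function of $z$ vanishing on all tight routes. It suffices, for both polyhedra, to show that $\varphi$ is a multiple of $s_w$ on routes.

Apply Lemma 2 and subtract $\lambda s_w$, so that $\lambda=0$. Since $T$ is a tree, we can subtract a potential that is constant on each part so that also $u=0$. Properties 1–3 of the lemma are preserved. We must show that $g=0$.

By (4), the tight routes $z_a$ give
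$$g_a=0\quad\text{if $a$ is crossing, lies in a rigid cluster, or has $w(P_a)\le0$.} \tag{6}$$
Next we show that $\Delta$ vanishes on every cut edge $e$. Its cluster is not rigid, so $|w(P_e)|\le1$.

**a) Edges with $w(P_e)=0$.** Both darts have coefficient zero by (6).

**b) Edges with $|w(P_e)|=1$.** Let $a$ be the dart with $w(P_a)=1$. Some Eulerian orientation contains $a$. Indeed, if $D$ contains $\bar a$, then condition 3 and Lemma 1 place $\bar a$ on a directed cycle of edges, which we reverse. Now take $C=P_a$ and $Q=\{a\}$. The route $z_C$ is tight by (5), and (4) gives $\Delta_a=0$.

**c) The remaining edges.** Take $p$ as in Lemma 2, and let $\eta\in\mathbb R^T$ be its vector of differences along $T$. Let $C$ be a reversible cycle. The paths of its set $Q$ stay inside classes, so
$$\Delta(Q)=\sum_{\text{clusters on }C}\big(p(\text{entry part})-p(\text{exit part})\big)=\eta(C).$$
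If $w(C)=1$, the tight route $z_C$ gives $\eta(C)=0$. If $C=P_a$ is a cell with $w(P_a)=0$, the tight route $z'_a$ and (6) give $\eta(C)=g_a=0$. Hence $\eta$ vanishes on $\Lambda(w)$.

Let $a$ be a dart of $e$. By condition 4, $P_a\in\Lambda(w)$. Every reversible cycle, seen as a flow in $T$, has zero net flow out of each class. The same is then true of $P_a$, so the ends of $a$ lie in one class. Thus $\Delta_a=\eta(P_a)=0$.

We have shown that $\Delta=0$. For a cut dart $a$ not covered by (6), condition 3 provides a tight route $z'_a$, and so $g_a=\Delta(Q)=0$. Therefore $g=0$ and $g_0=0$. ♦

For $w=0$, conditions 3 and 4 are void and we obtain Theorem 2 of CMS.

For $L=1$, let $w$ be $1$ on the skeleton arcs leaving $\mathcal O$-parts and $0$ on the other edges of $T$. Under the hypothesis of Theorem 4 of CMS, the divided cluster is not rigid: otherwise it would have an arc from an $\mathcal O$-part to an $\mathcal I$-part, but no edges. So (1) is the Honeycomb$_{02}$ inequality. Condition 4 is void and condition 3 is their hypothesis, so we obtain that theorem too.

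## 5 All the facets on a Honeycomb skeleton

Let $R$ be balanced. A cluster is *flexible* if it is a single class. Undivided clusters are flexible. So is every cluster whose links in $R$ are all edges, since a connected Eulerian digraph is strongly connected. More generally, it suffices that the edges connect the cluster and that its arcs in $R$ have equal in-degree and out-degree at each part.

The next theorem therefore applies to every configuration of the windy problem. It also applies to every balanced configuration in which the parts of divided clusters are leaves and no cluster has both edges and arcs in $R$.

Let $Z\subseteq\mathbb R^T$ be the span of the cycles of $H^\circ$. We say that a facet is *on the skeleton* $(\mathcal B,T)$ if it contains all base routes (or their semitours). This covers every facet $cx\ge2(K-1)$ with zero inner coefficients and $c_a+c_{\bar a}=2$ on skeleton pairs, whatever its other coefficients are. A facet is *trivial* if it is induced by some $x_e\ge0$.

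**Theorem 3** *Suppose that $R$ is balanced and every cluster is flexible or rigid.*

(a) *Inequality (1) is valid if and only if $w$ is admissible.*

(b) *For admissible $w$, it is facet-inducing if and only if $H$ is 2-connected and $\Lambda(w)=Z$. Two such vectors give the same facet if and only if they are equivalent.*

(c) *If $H$ is 2-connected, the facets in (b) are exactly the nontrivial facets on the skeleton $(\mathcal B,T)$.*

**Proof:** The reversible cycles are now exactly the cycles of $H^\circ$. Part (a) follows from Theorem 1 and (5).

**(b)** Sufficiency follows from Theorem 2. Condition 3 holds by flexibility, and condition 4 holds because the cells of edges lie in $Z$.

We next record a uniqueness property. Suppose that $s_w$ induces a facet and that $s_{w'}$ vanishes on it. Then $s_{w'}=\mu s_w$ on routes, for some $\mu$. A base route with an extra pair gives $\mu=1$, and then (5) shows that $w$ and $w'$ are equivalent. Since equivalent vectors define the same function on routes, this proves the second sentence of (b).

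Suppose that $\Lambda(w)\ne Z$. Choose $\eta\in\mathbb R^T$ vanishing on $\Lambda(w)$ but not on $Z$. For small $\varepsilon>0$, both vectors $w\pm\varepsilon\eta$ are admissible. On each cell of a flexible cluster they have the same sign (positive, negative or zero) as $w$. By (2),
$$s_w=\tfrac12\,s_{w+\varepsilon\eta}+\tfrac12\,s_{w-\varepsilon\eta}.$$
Both terms are nonnegative on routes, so they vanish on the face of $s_w$. As $w+\varepsilon\eta$ is not equivalent to $w$, this face is not a facet.

Suppose now that $H$ has a cut node. Write $H$ as the union of connected subgraphs $H_1,H_2$ that share only this node and have $K_1,K_2\ge2$ nodes. Each cycle lies in one of them. For $j=1,2$, define $c^j$ as follows.

- On a crossing arc $a$, it is the $c^w$-cost of the skeleton arcs of $P_a$ that lie in $H_j$.
- On a cut link whose cell lies in $H_j$, it equals $c^w$.
- On all other links it is zero.

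Then $s_w=s^1+s^2$, where $s^j=c^jx-2(K_j-1)$.

The proof of Theorem 1 shows that $s^j\ge0$. An exchange changes the $c^j$-cost by (3) if the cell lies in $H_j$, and by zero otherwise. In Case 2, the vectors $P_e$ lying in $H_j$ still sum to zero. In Case 4, the count applies to the restriction to $H_j$, which is connected and spanning.

A base route with an extra pair in $H_1$ has $(s^1,s^2)=(2,0)$. With an extra pair in $H_2$ it has $(0,2)$. So the face of $s_w$ is strictly contained in the proper face of $s^2$, and it is not a facet.

**(c)** The facets in (b) are on the skeleton. They are nontrivial, because each link $e$ has $x_e>0$ in some tight base route or test route.

Conversely, let $\varphi\ge0$ induce a facet on the skeleton, and apply Lemma 2. A base route with an extra pair shows that $\lambda\ge0$. Every cut edge lies within a class, so subtracting the potential $p/2$ makes $\Delta=0$. This preserves properties 1–3, with a new $u$. The coefficient of a dart now depends only on its link, and by property 3
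$$\varphi=\sum_e g_ex_e-2\lambda(K-1).$$
Since $\varphi$ is nonnegative on the test routes, (4) yields
$$\begin{aligned}
u(C)&\le\lambda &&\text{for cycles $C$ of $H^\circ$},\\
g_e&\ge\lambda d_e-u(P_e) &&\text{for crossing arcs},\\
g_e&\ge\lambda(d_e-2)-u(P_e) &&\text{for cut arcs of rigid clusters},\\
g_e&\ge\lambda(d_e-2)+|u(P_e)| &&\text{for cut links of flexible clusters}.
\end{aligned}$$
The last line uses both $z_a$ and $z'_a$.

If $\lambda>0$, then $w=u/\lambda$ is admissible and $g\ge\lambda c^w$. Hence
$$\varphi=\lambda s_w+\sum_e\rho_ex_e\qquad\text{with }\rho\ge0.$$
If $\lambda=0$, then $u$ vanishes on all cycles of $H^\circ$, so it is equivalent to $0$. The bounds read $g\ge c^u-c^0$, and $(c^u-c^0)x=s_u-s_0=0$ on routes. Hence $\varphi=\sum_e\rho_ex_e$ on routes, with $\rho\ge0$.

In both cases, every summand is nonnegative and so vanishes on the facet. Some summand is not identically zero on the polyhedron, and it induces the facet. The facet is therefore trivial or induced by $s_w$. ♦

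## 6 Special cases and separation

### 6.1 Honeycomb$_{02}$ inequalities for every $L$

When $w$ is integer on cycles, condition 4 of Theorem 2 is void. This gives the following extension of Theorem 4 of CMS.

**Corollary 1** *Let $w(C)\in\{0,\pm1\}$ for every cycle of $H^\circ$. Under conditions 1–3 of Theorem 2, inequality (1) is facet-inducing, for any value of $L$.*

Here are two ways to obtain such vectors. Both give skeleton coefficients $0$, $1$ and $2$.

- Choose any cluster, divided or not, and any set of skeleton arcs leaving it. Let $w$ be $1$ on these arcs and $0$ on the other edges of $T$. A cycle passes through the cluster at most once, so its weight is $0$ or $\pm1$.
- If $H$ is drawn in the plane, choose a path in the dual graph between two faces, and let $w$ count signed crossings of this path. A cycle has weight $\pm1$ if it separates the two faces, and $0$ otherwise.

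In the example of Section 4, let $\omega_i$ be the weight of the path from $u_i$ to $v_i$. Admissibility means that $|\omega_1|$, $|\omega_2|$ and $|\omega_1-\omega_2|$ are at most $1$. The condition $\Lambda(w)=Z$ holds exactly at the centre and the six vertices of this hexagon. So the skeleton has exactly seven nontrivial facets, of which the results of CMS give the one at the centre.

For one flexible divided cluster, on the other hand, their list is complete.

**Corollary 2** *Let $L=1$, $H$ be 2-connected, $R$ be balanced and the divided cluster be flexible. Every nontrivial facet on the skeleton is induced by an inequality with the standard Honeycomb or the Honeycomb$_{02}$ coefficients.*

**Proof:** Deleting the divided cluster leaves $H$ connected, so its parts are leaves of $T$. The cycles of $H$ are the paths of $T$ between two of these parts. There is a function $\pi$ on these parts, with minimum $0$, such that the path from $B$ to $B'$ has weight $\pi(B)-\pi(B')$. Admissibility means $\pi\le1$.

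Suppose $\pi$ takes a value $\theta\in(0,1)$. The indicator of $\{B:\pi(B)=\theta\}$ then defines, in the same way, a linear function vanishing on $\Lambda(w)$ but not on $Z$. By Theorem 3, a facet therefore has $\pi\in\{0,1\}$. If $\pi=0$ we have the standard inequality. Otherwise label a part $\mathcal O$ if $\pi=1$ and $\mathcal I$ if $\pi=0$. ♦

### 6.2 Facets with other coefficients

Let $H_0$ be a 2-connected graph with a spanning tree $T_0$. We build a mixed graph $G(H_0,T_0)$ as follows.

- Replace each edge of $T_0$ by two opposite non-required arcs.
- For each other edge $ij$, create two new vertices $i',j'$ joined by two required edges. Put opposite non-required arcs on $ii'$ and on $jj'$.

Take single vertices as parts and all the arcs as the skeleton. This is a configuration in which $R$ is balanced and all clusters are flexible. The graph $H=H^\circ$ is a subdivision of $H_0$, and the cells are the fundamental cycles of $T_0$. Up to equivalence, we may therefore specify $w$ on $H_0$.

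Every equation of MGRP$(G(H_0,T_0))$ has coefficient zero on each edge and coefficient sum zero on each skeleton pair. The reason is that a doubled edge or a pair can be added to any semitour. So a facet determines its edge coefficients and pair sums up to one positive factor.

If $L\ge2$ and $w$ is not equivalent to $0$, the facets of Theorem 3 for this graph do not belong to the earlier Honeycomb or Path-Bridge families, even for another partition. By (5), some route and its reverse have different slacks, so no symmetric inequality induces the facet. Moreover, all edge coefficients and pair sums are positive, so any configuration for the facet has single vertices as parts. It then divides $L\geq2$ clusters, whereas the K-C$_{02}$, Path-Bridge$_{02}$ and Honeycomb$_{02}$ inequalities divide one.

**Theorem 4**

(a) *For every $r\ge2$, some graph $G(H_0,T_0)$ has a skew Honeycomb facet with the following property. In every inequality with integer coefficients inducing this facet of the MGRP polyhedron, each skeleton pair sums to a positive multiple of $r$.*

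(b) *Let $n\ge3$. Let $H_0=K_{n,n}$ have nodes $i^-,i^+$ $(1\le i\le n)$ and reference directions $(i^-,i^+)$ and $(i^+,j^-)$, $i\neq j$. Let $T_0$ be any spanning tree. For every facet $F$ of the ATSP polytope on $n$ nodes, with variables $\xi_{ij}$, there is a $w$ such that (1) is facet-inducing for $G(H_0,T_0)$ and $F$ is induced by*
$$\sum_{i\ne j}w_{i^+j^-}\,\xi_{ij}\le1-\sum_i w_{i^-i^+}.$$
*Different facets $F$ give different skew Honeycomb facets.*

**Proof:** (a) Let $H_0$ have nodes $\alpha_0,\dots,\alpha_r$, $\beta_0,\dots,\beta_r$ and $\zeta_1,\dots,\zeta_r$. Join every $\zeta_k$ to every $\alpha_j$ and every $\beta_j$, and add the edges $\alpha_j\beta_j$. Choose $T_0$ avoiding these last edges. Let $w$ be $1/r$ on each $(\alpha_j,\beta_j)$ and $0$ on the other edges.

For a cycle, the net flow from the $\alpha$-nodes to the $\beta$-nodes equals the net flow from the $\zeta$-nodes to the $\alpha$-nodes. Each $\zeta_k$ contributes at most one to the latter, so $w$ is admissible.

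For each $j$ there is a cycle of weight $1$ through the $r$ edges $(\alpha_i,\beta_i)$ with $i\ne j$, linked by the $\zeta$-nodes. Let $\eta$ be a linear function on $Z$ vanishing on $\Lambda(w)$, and let $\eta_i$ be its value on the fundamental cycle of $(\alpha_i,\beta_i)$. The other fundamental cycles are cells of weight zero, so $\eta$ vanishes on them. Hence $\sum_{i\ne j}\eta_i=0$ for every $j$, which forces $\eta=0$. By Theorem 3, $w$ gives a facet.

In an integer inequality inducing it, the pairs sum to an integer $2\mu>0$. A required edge $e$ associated with $\alpha_0\beta_0$ has the integer coefficient $\mu(d_e-2+1/r)$. Doubling it shows that $2\mu/r$ is an integer.

(b) We use the familiar splitting of nodes that relates directed and undirected Hamiltonian cycles (compare Karp, 1972). Let $\Pi$ be the convex hull of the signed cycle vectors of $H_0$. It spans $Z$ and is symmetric about the origin. So each facet of $\Pi$ has the form $w(f)\le1$, where $w$ is admissible and the cycles of weight $1$ span $Z$. By Theorem 3, each such $w$ gives a skew Honeycomb facet.

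The equations $f_{i^-i^+}=1$, for all $i$, define a face $\Pi_0$ of $\Pi$. Its vertices are the cycles $i_1^-i_1^+i_2^-i_2^+\cdots i_n^-i_n^+$. In the coordinates $\xi_{ij}=f_{i^+j^-}$, it is therefore the ATSP polytope.

The facet $F$ of $\Pi_0$ is a face of $\Pi$, so it is the intersection of the facets of $\Pi$ containing it. One of these does not contain $\Pi_0$, and so meets $\Pi_0$ exactly in $F$. Its vector $w$ is the one required. Equivalent vectors define the same face of $\Pi$, so the last claim follows from Theorem 3(b). ♦

### 6.3 Separation on a given configuration

The heuristic of CMS first builds a configuration and then chooses the labels $\mathcal O$ and $\mathcal I$. For the new family, the second step can be done exactly.

Let $x^*\ge0$ satisfy the equations of MGRP$(G)$. By (2), $c^wx^*$ is a convex piecewise linear function of $w$. Minimizing it over the admissible vectors is a linear program, with one auxiliary variable per absolute value and one constraint per cycle of $H^\circ$.

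A flow in a tree is determined by its imbalances at the nodes. A cycle is thus determined by giving, for each divided cluster, either an ordered pair of distinct parts or nothing. So there are at most $|\mathcal B|^{2L}$ cycles, and they can be listed by testing these candidates. For a given configuration and fixed $L$, a most violated skew Honeycomb inequality can therefore be found in polynomial time.

## 7 Conclusions

The standard Honeycomb and Honeycomb$_{02}$ facets belong to one family, indexed by weightings of the skeleton and defined for any number of divided clusters. For balanced configurations with a 2-connected shrunk graph and flexible or rigid clusters, this family contains every nontrivial facet on the skeleton, and a rank condition identifies the facets. With one flexible divided cluster it reduces to the known inequalities. With several, it gives new facets for both the mixed and the windy problem.

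For clusters that are neither flexible nor rigid, Theorem 2 gives only sufficient conditions. We have not studied facets of unbalanced configurations or links of type III, and we have not tested the inequalities computationally.
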